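# When affine estimators of a linear functional are asymptotically minimax

Claude

*Autonomous unpublished manuscript*

*Abstract.* A linear functional with a finite, nonzero modulus of continuity over a convex class is estimated in Gaussian white noise under squared error loss. Affine estimators are shown to be asymptotically minimax if and only if the modulus is regular with exponent 0 or 1. For a regular modulus with exponent $r$, the fraction of the minimax affine risk which nonlinear estimators can remove is asymptotically $r^3(1-r)$, up to absolute constant factors. Examples show that for small $r>0$ the asymptotic form of the modulus does not determine the exact minimax constant.

*Key words and phrases.* Affine estimators, linear functionals, minimax risk, modulus of continuity, regular variation, white noise model.

## 1. Introduction.

Let $Y$ be generated by the white noise model

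$$Y(t)=\int_{-1/2}^t f(s)\,ds+\sigma W(t),\qquad -1/2\le t\le 1/2, \tag{1}$$

in which $W$ is a standard Brownian motion and $f$ belongs to a convex set $\mathcal F$ of square integrable functions. The difficulty of estimating a linear functional $Lf$ is governed by the modulus of continuity

$$\omega(\varepsilon)=\sup\{|Lf_1-Lf_{-1}|:\ \|f_1-f_{-1}\|\le\varepsilon,\ f_i\in\mathcal F\}, \tag{2}$$

where $\|\cdot\|$ is the $L_2$ norm. The modulus is nondecreasing and concave. We assume throughout that $0<\omega(\varepsilon)<\infty$ for all $\varepsilon>0$.

Denote by $R_A^\star(\sigma)$ the minimax mean squared error among affine estimators, and by $R_N^\star(\sigma)$ that among all estimators. Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994) established that

$$R_A^\star(\sigma)=\sup_{\tau>0}\frac{\omega^2(2\sigma\tau)}{4(1+\tau^2)},\qquad R_N^\star(\sigma)\ge\sup_{\tau>0}\tfrac14\,\omega^2(2\sigma\tau)\,m(\tau). \tag{3}$$

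Here $m(\tau)$ is the minimax risk for estimating $s\in[-1,1]$ from one $N(s\tau,1)$ observation, and the inequality is obtained by restricting $f$ to a line segment. It implies $R_A^\star\le1.25R_N^\star$.

Cai and Low (2003) call the modulus *regular with exponent $r$* if $\omega(C\varepsilon)/\omega(\varepsilon)\to C^r$ as $\varepsilon\to0$ for every $C>0$. Their main theorem states that, for a closed convex class with such a modulus and with the convention $0^0=1$,

$$R_A^\star(\sigma)=\tfrac14r^r(1-r)^{1-r}\omega^2(2\sigma)(1+o(1)), \tag{4}$$

and that if $r=0$ or $r=1$, then

$$R_A^\star(\sigma)=R_N^\star(\sigma)(1+o(1)). \tag{5}$$

The theorem does not decide whether (5) can hold when $0<r<1$ or when the modulus is not regular. Sacks and Strawderman (1982) found particular classes for which (5) fails. Lower bounds such as (3), or the recent bounds of Young (2026) for Hölder regression, limit what nonlinear estimators can gain but cannot show that they gain anything.

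We shall determine the order of the relative gain

$$G(\sigma)=1-R_N^\star(\sigma)/R_A^\star(\sigma)$$

in the limit $\sigma\to0$. With no regularity assumption, $\limsup G$ is given up to absolute constants by the limiting local exponents of $\omega$. It follows that the sufficient condition of Cai and Low for (5) is also necessary. For a regular modulus with exponent $r$, both $\liminf G$ and $\limsup G$ lie between $10^{-4}r^3(1-r)$ and $35r^3(1-r)$. The constants have not been optimized.

These results are proved in Section 2. The upper bound on $G$ is an evaluation of (3). The new part is the lower bound, which comes from an explicit estimator: a cubic polynomial in the difference of two minimax affine estimators is added to one of them. The idea of improving a linear minimax estimator by a nonlinear perturbation is due to Sacks and Strawderman (1982). Nonlinear functions of the difference of two linear estimators are also used in adaptive and robust estimation; see Bickel (1984), Lepski (1990) and Armstrong, Kline and Sun (2024). What is added here is a choice of the pair and of the correction which needs only the convexity of $\mathcal F$ and which attains the best order of gain.

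Section 3 contains examples. We find the exact order of the $o(1)$ term in (5) for the two boundary examples of Cai and Low. We then show that as $r\to0$ the limiting gain is $(\frac23+o(1))r^3$ for ellipsoids, but at most $0.65r^3$ for Hölder classes. Thus, at least for small $r>0$, there is no analogue of (4) for $R_N^\star$.

## 2. Minimax theory.

If $\omega$ is constant on $(0,\infty)$ or proportional to $\varepsilon$, then letting $\tau\to0$ or $\tau\to\infty$ in (3) gives $G\equiv0$, and Theorem 1 below is trivial. These two cases are excluded in all other statements and in the proofs.

### 2.1. Local exponents and minimax risk.

DEFINITION 1. The *local exponent* of the modulus is $r_\omega(\varepsilon)=\varepsilon\omega'(\varepsilon)/\omega(\varepsilon)$, where $\omega'$ is the right derivative. Its lower and upper limits as $\varepsilon\to0$ are denoted by $\underline r$ and $\bar r$.

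Concavity gives $0\le\underline r\le\bar r\le1$. It is a standard fact that $\omega$ is regular with exponent $r$ exactly when $\underline r=\bar r=r$. In one direction use $\ln\{\omega(C\varepsilon)/\omega(\varepsilon)\}=\int_\varepsilon^{C\varepsilon}r_\omega(t)\,dt/t$. In the other, note that $\{\omega(C\varepsilon)/\omega(\varepsilon)-1\}/(C-1)$ is at most $r_\omega(\varepsilon)$ for $C>1$ and at least $r_\omega(\varepsilon)$ for $C<1$, and let $\varepsilon\to0$ and then $C\to1$.

THEOREM 1. *Let $\mathcal F$ be convex and let the modulus of $L$ over $\mathcal F$ be finite and positive. Put $\Gamma=\max\{r^3(1-r):\underline r\le r\le\bar r\}$. Then*

$$10^{-5}\,\Gamma\le\limsup_{\sigma\to0}G(\sigma)\le35\,\Gamma. \tag{6}$$

*Consequently $R_A^\star(\sigma)=R_N^\star(\sigma)(1+o(1))$ if and only if the modulus is regular with exponent $0$ or $1$. If the modulus is regular with exponent $r$, then*

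$$10^{-4}r^3(1-r)\le\liminf_{\sigma\to0}G(\sigma)\le\limsup_{\sigma\to0}G(\sigma)\le35\,r^3(1-r). \tag{7}$$

The proof uses the following description of the minimax affine estimator. Its first two parts are essentially in Donoho (1994), and are proved here in the form we need.

LEMMA 1. (i) *For each $\sigma>0$ there are unique positive numbers $\varepsilon_\sigma,B_\sigma,c_\sigma$ such that the line $2B_\sigma+c_\sigma\varepsilon$ lies above $\omega$ and touches it at $\varepsilon_\sigma$, and $B_\sigma\varepsilon_\sigma=2\sigma^2c_\sigma$. Write*

$$\tau_\sigma=\frac{\varepsilon_\sigma}{2\sigma}=\frac{\sigma c_\sigma}{B_\sigma},\qquad\rho_\sigma=\frac{\tau_\sigma^2}{1+\tau_\sigma^2}=\frac{c_\sigma\varepsilon_\sigma}{\omega(\varepsilon_\sigma)}.$$

(ii) *There is an estimator $\hat L_\sigma=a_\sigma+\int w_\sigma\,dY$ with maximum absolute bias $B_\sigma$ and with $\|w_\sigma\|=c_\sigma$, and*

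$$R_A^\star(\sigma)=B_\sigma^2+\sigma^2c_\sigma^2=\frac{B_\sigma^2}{1-\rho_\sigma}=\frac{\omega^2(\varepsilon_\sigma)}{4(1+\tau_\sigma^2)}. \tag{8}$$

(iii) *For $K\ge1$ we have $K^{-1}\le\tau_{K\sigma}/\tau_\sigma\le K$.*

(iv) *The set of limit points of $\rho_\sigma$ as $\sigma\to0$ is $[\underline r,\bar r]$.*

PROOF. Consider $\omega^2(\varepsilon)/(4\sigma^2+\varepsilon^2)$. Since $\omega$ is not constant, this ratio exceeds its limit at $0$ for small $\varepsilon$. Put $c_\infty=\lim_{\varepsilon\to\infty}\omega(\varepsilon)/\varepsilon$. The function $\omega(\varepsilon)-c_\infty\varepsilon$ is nonnegative, nondecreasing and not identically zero, so the ratio also exceeds its limit at infinity for large $\varepsilon$. It therefore has a maximum at some $\varepsilon_\sigma\in(0,\infty)$. At that point a multiple of $(4\sigma^2+\varepsilon^2)^{1/2}$ touches $\omega$ from above, and its tangent has the properties in (i).

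Now take triples $(\varepsilon,B,c)$ and $(\varepsilon',B',c')$ as in (i) for levels $\sigma\le\sigma'$. If $\varepsilon'<\varepsilon$, concavity gives $c'\ge c$ and $B'\le B$, which contradicts $B\varepsilon/c\le B'\varepsilon'/c'$. If $\varepsilon'>\varepsilon$, concavity gives $c'\le c$ and $B'\ge B$. The same conclusion holds if $\varepsilon'=\varepsilon$, because the lines then meet at $\varepsilon$ and $B/c\le B'/c'$. This proves uniqueness and shows that $\varepsilon_\sigma$, $B_\sigma$ and $1/c_\sigma$ are nondecreasing. Their product is $2\sigma^2$, so $1\le\varepsilon_{K\sigma}/\varepsilon_\sigma\le K^2$, which is (iii).

For (ii), the convex set $\{(v,Lv-2B_\sigma):v\in\mathcal F-\mathcal F\}$ is disjoint from the open convex cone $\{(v,t):t>c_\sigma\|v\|\}$ in $L_2\times\mathbb R$. Separating them yields $w_\sigma$ with $\|w_\sigma\|\le c_\sigma$ and $Lv-\langle w_\sigma,v\rangle\le2B_\sigma$ on $\mathcal F-\mathcal F$. A suitable $a_\sigma$ then makes the absolute bias at most $B_\sigma$. Conversely, any affine estimator with maximum absolute bias $B$ and variance $\sigma^2c^2$ satisfies

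$$\omega(\varepsilon_\sigma)\le2B+c\varepsilon_\sigma\le2(B^2+\sigma^2c^2)^{1/2}(1+\tau_\sigma^2)^{1/2}.$$

Since $\omega(\varepsilon_\sigma)=2B_\sigma(1+\tau_\sigma^2)$, its maximum risk is at least $B_\sigma^2+\sigma^2c_\sigma^2$. This proves (ii).

By (iii), $\varepsilon_\sigma$ and $\rho_\sigma$ are continuous in $\sigma$. Also $r_\omega(\varepsilon_\sigma)\le\rho_\sigma\le r_\omega(\varepsilon_\sigma-)$, with equality at points where $\omega$ is differentiable. Such points are dense and $r_\omega$ is right continuous, so (iv) follows when $\varepsilon_\sigma\to0$. If instead $\varepsilon_\sigma\downarrow\varepsilon_0>0$, then $\rho_\sigma\to1$ and $B_\sigma\to0$. In that case $\omega$ is linear on $(0,\varepsilon_0]$ and $\underline r=\bar r=1$. □

PROOF OF THEOREM 1. We use the bounds (12) of Theorem 2 below. The upper bounds in (6) and (7) follow from (12) and Lemma 1(iv).

Let $K=\sqrt2$. Along any sequence of noise levels with $\limsup\tau_{K\sigma}/\tau_\sigma\le1$, the quantity $\eta_\sigma$ in (12) has lower limit at least $1-2^{-1/2}$. Hence eventually

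$$G(\sigma)\ge1.3\times10^{-4}\,\rho_\sigma^3(1-\rho_\sigma). \tag{9}$$

If $\omega$ is regular with $0<r<1$, then $\tau_\sigma$ has a finite positive limit, and (7) follows.

For the lower bound in (6) we may assume $\Gamma>0$. Let $r_*$ attain $\Gamma$ and put $\tau_*^2=r_*/(1-r_*)$, so that $\tau_*$ is a limit point of $\tau_\sigma$. We construct $\sigma_n\to0$ such that $\limsup\tau_{K\sigma_n}/\tau_{\sigma_n}\le1$ and all limit points of $\tau_{\sigma_n}$ lie in $[\tau_*/K,K\tau_*]$. Write $\underline\tau=\liminf_{\sigma\to0}\tau_\sigma$.

First suppose $\underline\tau\ge\tau_*/K$, and choose $\sigma_n$ with $\tau_{K\sigma_n}\to\underline\tau$. By Lemma 1(iii) the limit points of $\tau_{\sigma_n}$ lie in $[\underline\tau,K\underline\tau]$, and both requirements hold.

Now suppose $\underline\tau<\tau_*/K$, and put $t_j=\tau_{K^{-j}}$. Every $\sigma$ is within a factor $K^{1/2}$ of a power of $K$, so Lemma 1(iii) gives

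$$\liminf t_j<\tau_*K^{-1/2}\le\limsup t_j.$$

Choose $\theta$ strictly between $\max(\liminf t_j,\tau_*/K)$ and $\tau_*K^{-1/2}$. For infinitely many $j$ we have $t_{j-1}\le\theta<t_j\le K\theta$, and the corresponding levels $K^{-j}$ form the required sequence.

Finally, $\rho^3(1-\rho)=\tau^6/(1+\tau^2)^4$ changes by a factor of at most $8$ when $\tau^2$ changes by a factor of at most $2$. So (9) gives (6). The equivalence follows because $\Gamma=0$ exactly when the interval $[\underline r,\bar r]$ is $\{0\}$ or $\{1\}$. □

REMARK 1. If $\underline r=0$ or $\bar r=1$, then Lemma 1(iv) and (12) give $\liminf G=0$. This is why (6) concerns the upper limit. Lemma 1 also shows that the ratio $(1-\rho_\sigma)/\rho_\sigma$ of maximum squared bias to variance converges in $[0,\infty]$ only if the modulus is regular. This is a converse to equation (18) of Cai and Low (2003).

### 2.2. The gain from nonlinearity.

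Fix $\sigma$ and $K>1$. Subscripts $0$ and $1$ will refer to the objects of Lemma 1 at the levels $\sigma_0=\sigma$ and $\sigma_1=K\sigma$. Both $\hat L_0$ and $\hat L_1$ are applied to the data (1), whose noise level is $\sigma$. Put

$$A=\sigma^2\langle w_0,w_0-w_1\rangle,\qquad S=\sigma^2\|w_1-w_0\|^2.$$

When $A>0$ define

$$d=\frac A{B_0^2},\qquad X=\frac{B_0}A(\hat L_1-\hat L_0),\qquad\nu^2=\operatorname{Var}X=\frac{B_0^2S}{A^2},$$

and for $\lambda>0$ let

$$\tilde L=\hat L_0+\lambda B_0\{X^3+3(1-\nu^2)X\}. \tag{10}$$

The risk of $\tilde L$ has a closed form. For $f\in\mathcal F$ write $\beta=(E\hat L_0-Lf)/B_0$ and $\mu=EX$, and let $Q(\mu)=\mu^3+3\mu$. The polynomial in braces has mean $Q(\mu)$ and variance

$$V(\mu)=\nu^2Q'(\mu)^2+18\nu^4\mu^2+6\nu^6.$$

Since $\operatorname{Cov}(\hat L_0,X)=-B_0$, Gaussian integration by parts shows that its covariance with $\hat L_0$ is $-B_0Q'(\mu)$. Therefore

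$$\begin{aligned}E(\tilde L-Lf)^2&=R_A^\star(\sigma)+B_0^2D,\\ D&=\{\beta+\lambda Q(\mu)\}^2-1-2\lambda Q'(\mu)+\lambda^2V(\mu).\end{aligned} \tag{11}$$

Note that $D$ is unchanged when $(\beta,\mu)$ is replaced by $(-\beta,-\mu)$.

THEOREM 2. *Let $\mathcal F$ be convex, with a finite positive modulus which is neither constant nor proportional to $\varepsilon$. Put $\eta_\sigma=1-\tau_{\sqrt2\sigma}/(\sqrt2\,\tau_\sigma)\in[0,\frac12]$. Then for every $\sigma>0$,*

$$\Big(\frac{\eta_\sigma}{4+6\eta_\sigma}\Big)^3\rho_\sigma^3(1-\rho_\sigma)\le G(\sigma)\le35\,\rho_\sigma^3(1-\rho_\sigma). \tag{12}$$

*When $\eta_\sigma>0$, the estimator (10) with $K=\sqrt2$ and $\lambda=(6+2/d)^{-3}$ achieves at least the gain on the left.*

REMARK 2. Suppose that

$$\tau_{K\sigma}/\tau_\sigma\to1\quad\text{as }\sigma\to0,\text{ for every }K>1. \tag{13}$$

Then (9) applies, and $G(\sigma)\asymp\rho_\sigma^3(1-\rho_\sigma)$ with absolute constants. When $r=0$ or $r=1$ this gives the exact order of the $o(1)$ term in (5). Condition (13) holds whenever $r_\omega/(1-r_\omega)$ is positive, finite and slowly varying near zero. Indeed, $\tau_\sigma^2$ lies between the one-sided limits of this function at $\varepsilon_\sigma$, and $1\le\varepsilon_{K\sigma}/\varepsilon_\sigma\le K^2$, so the uniform convergence theorem applies [Bingham, Goldie and Teugels (1987), Theorem 1.2.1].

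PROOF OF THEOREM 2. We begin with the lower bound. Let $K=\sqrt2$, assume $\eta=\eta_\sigma>0$, and put $\delta=B_1/B_0-1$. The line $2B_1+c_1\varepsilon$ lies above $\omega$ at $\varepsilon_0$, which says that

$$B_0(1+\tau_0^2)\le B_1\{1+(1-\eta)\tau_0^2\}.$$

Hence

$$\delta\ge\eta\rho_0>0. \tag{14}$$

For $0\le t\le1$ and $\{i,j\}=\{0,1\}$, the affine estimator $(1-t)\hat L_i+t\hat L_j$ has maximum risk at level $\sigma_i$ no larger than

$$\{(1-t)B_i+tB_j\}^2+\sigma_i^2\|(1-t)w_i+tw_j\|^2.$$

This expression is therefore at least $R_A^\star(\sigma_i)$, with equality at $t=0$. Its derivative at $t=0$ is thus nonnegative. Taking $i=0$ and then $i=1$ gives

$$A\le B_0(B_1-B_0),\qquad2(A-S)\ge B_1(B_1-B_0).$$

It follows that $A>0$, that $d\ge\delta/2$, and that $S\le A/2$. The bias of $\hat L_1$ at $f$ is $B_0(\beta+d\mu)$. Consequently, for every $f\in\mathcal F$,

$$|\beta|\le1,\qquad|\beta+d\mu|\le1+2d,\qquad\nu^2\le\frac1{2d}. \tag{15}$$

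We show that (15) implies $D\le-\lambda$. By symmetry take $\mu\ge0$. Then $\mu\le\mu_1:=2+2/d$ and $\beta\le1-d(\mu-2)_+$. Note that $\lambda=(\mu_1+4)^{-3}$, and put $\bar\mu=\min(\mu,2)$.

The function $\lambda Q(\mu)-d(\mu-2)$ is convex on $[2,\mu_1]$. It is negative at $\mu_1$, because $\lambda Q(\mu_1)\le1$, and so it never exceeds its value $\lambda Q(2)$ at $2$. Thus

$$-1\le\beta+\lambda Q(\mu)\le1+\lambda Q(\bar\mu).$$

Next, the derivative of $-2Q'+\lambda V$ is $-2Q''\{1-\lambda(\nu^2Q'+3\nu^4)\}$. It is nonpositive on $[0,\mu_1]$, since $\nu^2\le\mu_1/4$ and

$$\nu^2Q'+3\nu^4\le\tfrac34\mu_1(\mu_1^2+1)+\tfrac3{16}\mu_1^2\le(\mu_1+4)^3.$$

Inserting these two facts in (11) gives

$$D\le-2\lambda\{Q'(\bar\mu)-Q(\bar\mu)\}+\lambda^2\{Q(\bar\mu)^2+V(\bar\mu)\}.$$

Now $Q'(\bar\mu)-Q(\bar\mu)=2-(\bar\mu-1)^3\ge1$, while

$$Q(\bar\mu)^2+V(\bar\mu)\le196+225\nu^2+72\nu^4+6\nu^6\le(6+4\nu^2)^3\le1/\lambda.$$

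Hence $D\le-\lambda$, and (8) gives $G(\sigma)\ge(1-\rho_0)\lambda$. By (14) and $d\ge\delta/2$,

$$\lambda\ge(6+4/\delta)^{-3}\ge\rho_0^3\,\eta^3/(4+6\eta)^3,$$

which proves the lower bound.

We now turn to the upper bound. Write $\tau=\tau_\sigma$, $\rho=\rho_\sigma$ and $t=\tau^2$. By (3) and (8), $G(\sigma)\le1-(1+t)m(\tau)$.

Let $Z\sim N(s\tau,1)$, where $s=\pm1$ with equal probabilities. The posterior mean of $s$ is $\tanh(\tau Z)$, and the best linear rule has Bayes risk $1/(1+t)$. The two Bayes risks differ by the squared distance from the posterior mean to the linear rules. Thus

$$G(\sigma)\le(1+t)\min_aE\{\tanh(\tau Z)-aZ\}^2. \tag{16}$$

Take $a=\tau$ and use $|\tanh z-z|\le|z|^3/3$. For $t\le\frac12$ this yields

$$\frac{G(\sigma)}{\rho^3(1-\rho)}\le\frac{(1+t)^5(15+45t+15t^2+t^3)}9<35.$$

For $t\ge\frac12$ use the van Trees inequality with prior density $\cos^2(\pi s/2)$, which gives $m(\tau)\ge1/(t+\pi^2)$ [see Gill and Levit (1995)]. Then

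$$\frac{G(\sigma)}{\rho^3(1-\rho)}\le\frac{(\pi^2-1)(1+t)^4}{t^3(t+\pi^2)}.$$

The right side decreases on $[\frac12,2]$ from a value below $35$. For $t\ge2$ it is at most $(\pi^2-1)(3/2)^3<35$. □

## 3. Examples.

We first treat the boundary cases $r=0$ and $r=1$, and then examine the constant in $G$ when $r$ is small.

Let $Lf=f(0)$ and

$$\mathcal F_g=\{f:|f(x)-f(0)|\le g(|x|)\},$$

where $g$ is continuous and strictly increasing with $g(0)=0$. The minimax linear kernels for such classes go back to Sacks and Ylvisaker (1978). For $0<a<g(1/2)$ put

$$f_a(x)=(a-g(|x|))_+,\qquad I=\int f_a,\qquad J=\int f_a^2.$$

The estimator with kernel $f_a/I$ has maximum absolute bias $B=a-J/I$, and its kernel has norm $c=J^{1/2}/I$. The line $2B+c\varepsilon$ therefore lies above $\omega$, and the pair $\pm f_a$ shows that it touches $\omega$ at $2J^{1/2}$. By Lemma 1, this estimator is $\hat L_\sigma$ for the level $\sigma$ given by

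$$\sigma^2=aI-J,\qquad\text{and}\qquad\rho_\sigma=\frac J{aI},\qquad R_A^\star(\sigma)=a^2(1-\rho_\sigma). \tag{17}$$

The same holds for every convex subclass of $\mathcal F_g$ which contains $\pm f_a$. In the calculations below $h$ is defined by $g(h)=a$.

First let $g(x)=M(\ln\frac1x)^{-\gamma}$ with $\gamma>0$. This function is concave near zero. So (17) also applies, for small $\sigma$, to the class $\{f:|f(x)-f(y)|\le g(|x-y|)\}$ of Cai and Low (2003), Section 3.1. With $\ell=\ln(1/h)$, dominated convergence gives

$$I\sim2ha\gamma/\ell,\qquad J\sim4ha^2\gamma^2/\ell^2.$$

Thus $\ell\sim2\ln(1/\sigma)$ and $\rho_\sigma\sim\gamma/\ln(1/\sigma)$. Condition (13) holds, and

$$G(\sigma)\asymp\gamma^3\Big(\ln\frac1\sigma\Big)^{-3}.$$

Next let $g(x)=M_1\exp(-M_2/x^\alpha)$ with $\alpha>0$, which is their example with $r=1$. With $\ell=M_2/h^\alpha$, Laplace's method gives $\int_0^hg^k\sim ha^k/(k\alpha\ell)$ for $k=1,2$. Hence $I\sim2ha$ and $\sigma^2\sim ha^2/(\alpha\ell)$. Thus $\ell\sim\ln(1/\sigma)$ and $1-\rho_\sigma\sim1/\{2\alpha\ln(1/\sigma)\}$. Again (13) holds, and

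$$G(\sigma)\asymp\Big(\alpha\ln\frac1\sigma\Big)^{-1}.$$

Affine estimators therefore approach the minimax risk at quite different speeds in these two examples.

### 3.1. Small exponents: ellipsoids.

Call $\mathcal F$ an ellipsoid if it is the unit ball of a Hilbert space $\mathcal H$ continuously embedded in $L_2$, on which $L$ is bounded. For ellipsoids the leading constant in $G$ can be identified.

THEOREM 3. *For every $\kappa>0$ there is an $r_0>0$ with the following property. Let $\mathcal F$ be an ellipsoid whose modulus is regular with exponent $r\le r_0$, and if $r=0$ assume (13). Then for all sufficiently small $\sigma$,*

$$\big|G(\sigma)/\rho_\sigma^3-\tfrac23\big|\le\kappa.$$

*In particular, if $r=0$ and (13) holds, then*

$$R_N^\star(\sigma)=R_A^\star(\sigma)\{1-(\tfrac23+o(1))\rho_\sigma^3\}.$$

PROOF. For the upper bound take $a=\tau-\tau^3$ in (16). We have

$$\tanh(\tau Z)-aZ=-\tau^3(Z^3-3Z)/3+O(\tau^5|Z|^5),$$

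and $E(Z^3-3Z)^2\to6$ as $\tau\to0$. So the right side of (16), which depends on $\tau$ alone, is $(\frac23+o(1))\tau^6$ as $\tau\to0$.

For the lower bound fix $K>1$ and use the notation of Section 2.2. By symmetry of $\mathcal F$ the estimators $\hat L_i$ are linear. Their biases are $\langle\phi_i,f\rangle_{\mathcal H}$ for some $\phi_i$ with $\|\phi_i\|_{\mathcal H}=B_i$. The maximum risk of $(1-t)\hat L_i+t\hat L_j$ at level $\sigma_i$ is a quadratic in $t\in\mathbb R$ which is minimized at $t=0$. Hence

$$\langle\phi_0,\phi_1-\phi_0\rangle_{\mathcal H}=A,\qquad\langle\phi_1,\phi_1-\phi_0\rangle_{\mathcal H}=K^2(A-S).$$

Subtracting gives $\|\phi_1-\phi_0\|_{\mathcal H}^2=K^2(A-S)-A$. The Cauchy–Schwarz inequality gives

$$d\ge d_0:=\tau_0^2(1-c_1/c_0).$$

Suppose $d_0>0$. Then $A>0$, so $S\le A$ and $\|\phi_1-\phi_0\|^2_{\mathcal H}\le K^2A$. The vector $\chi=B_0(\phi_1-\phi_0)/A-\phi_0/B_0$ is orthogonal to $\phi_0$ and satisfies $\|\chi\|_{\mathcal H}^2\le K^2/d_0$. Moreover $\mu-\beta=\langle\chi,f\rangle_{\mathcal H}$. By Bessel's inequality,

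$$(\mu-\beta)^2\le K^2(1-\beta^2)/d_0,\qquad\text{and also}\qquad\nu^2\le1/d_0. \tag{18}$$

Take $\lambda=d_0^3/3$ in (10), and by symmetry let $\beta\ge0$. The following estimates hold as $d_0\to0$, with error terms depending only on $K$ and $d_0$.

If $1-\beta^2\le d_0^{5/4}$, then (18) shows that $\beta$ and $\mu$ tend to $1$. Thus $\beta Q(\mu)-Q'(\mu)\to-2$, and (11) gives

$$D\le\{-4\lambda+6\lambda^2d_0^{-3}\}(1+o(1))=-(\tfrac23+o(1))d_0^3.$$

If $1-\beta^2>d_0^{5/4}$, then (18) still gives $\mu=O(d_0^{-1/2})$. Thus $\lambda Q(\mu)=O(d_0^{3/2})$ and $\lambda^2V(\mu)=O(d_0^3)$, so that $D\le-d_0^{5/4}+O(d_0^{3/2})$.

The two cases together yield

$$G(\sigma)\ge(\tfrac23+o(1))(1-\rho_\sigma)\,\tau_\sigma^6\,(1-c_1/c_0)^3. \tag{19}$$

Condition (13) holds by assumption if $r=0$, and automatically if $0<r<1$. Since $\varepsilon_\sigma=2\sigma\tau_\sigma$ and $c_\sigma=\tau_\sigma(1-\rho_\sigma)\omega(\varepsilon_\sigma)/(2\sigma)$, regularity gives $c_1/c_0\to K^{r-1}$ as $\sigma\to0$. Also $\rho_\sigma\to r$. Choosing first $K$ large and then $r_0$ small in (19) completes the proof. □

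### 3.2. Small exponents: Hölder classes.

Let $Lf=f(0)$ and

$$\Lambda(\alpha,M)=\{f:|f(x)-f(y)|\le M|x-y|^\alpha\},\qquad0<\alpha\le1.$$

Applying (17) with $g(x)=Mx^\alpha$ shows that, for small $\sigma$,

$$\rho_\sigma=r=\frac{2\alpha}{2\alpha+1},\qquad\tau_\sigma^2=2\alpha,$$

and $R_A^\star(\sigma)$ is a constant multiple of $\sigma^{2r}$. For small $\alpha$ the gain is smaller than it is for ellipsoids.

THEOREM 4. *There is an $\alpha_0>0$ such that for $0<\alpha\le\alpha_0$ the class $\Lambda(\alpha,M)$ satisfies $G(\sigma)\le0.65\,r^3$ for all sufficiently small $\sigma$.*

PROOF. Let $a$ correspond to $\sigma$ in (17), let $a'=ae^\alpha$, and take $\sigma$ so small that $a'<g(1/2)$. Let $\zeta=\pm1$ with equal probabilities. Independently, let $U=1$ with probability $\frac13$ and $U=-\frac12$ with probability $\frac23$, so that $EU=0$ and $EU^3=\frac14$. Consider the prior

$$f=\zeta\{f_a+U(f_{a'}-f_a)\}.$$

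Each such $f$ is a 1-Lipschitz function of $g(|x|)$, and so lies in $\Lambda(\alpha,M)$. On the support of $f_a$ we have $f(x)-f(0)=-\zeta g(|x|)$. Hence the bias of $\hat L_\sigma$ at $f$ is $-\zeta B_\sigma$.

Write $\tau=\tau_\sigma$ and

$$u=\frac{f_a}{\|f_a\|},\qquad y=\frac{f_{a'}-f_a}{\|f_a\|},\qquad z=u+Uy,\qquad\theta=\tau\zeta z.$$

Since $\|f_a\|=\sigma\tau$, the projection of $dY/\sigma$ on the plane spanned by $u$ and $y$ is a sufficient statistic $Z\sim N(\theta,I_2)$. The normalized error of $\hat L_\sigma$ is

$$\xi=(\hat L_\sigma-Lf)/B_\sigma=-\zeta+\tau\langle u,Z-\theta\rangle.$$

We have $B_\sigma^2E\xi^2=R_A^\star(\sigma)$, and the Bayes risk is $B_\sigma^2E\operatorname{Var}(\xi\mid Z)$. Therefore $G(\sigma)\le E\{E(\xi\mid Z)^2\}$.

Let $\Phi$ be the standard normal law on the plane, and put

$$\psi_\theta(x)=\exp\{\langle\theta,x\rangle-\|\theta\|^2/2\},\qquad p=E\psi_\theta,\qquad N=E\{-\zeta\psi_\theta+\tau\,\partial_u\psi_\theta\}.$$

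Here $\partial_u$ is the derivative with respect to $\theta$ in the direction $u$, and the expectations are over the prior. Then

$$E\{E(\xi\mid Z)^2\}=\int\frac{N^2}p\,d\Phi.$$

Averaging over $\zeta$ shows that $p\ge\exp(-\max\|\theta\|^2/2)$. The identity $\int\psi_\theta\psi_{\theta'}\,d\Phi=\sum_k\langle\theta^{\otimes k},\theta'^{\otimes k}\rangle/k!$ and its derivatives give

$$\int N^2d\Phi=\sum_{k\text{ odd}}\frac{\tau^{2k}}{k!}\|T_k\|^2,\qquad T_k=E\{z^{\otimes k}-\partial_uz^{\otimes k}\},$$

where $\partial_u$ now acts on $z$. Since $EU=0$, we have $T_1=0$. In $T_3$ the terms containing $EU^2$ cancel, which leaves $T_3=\frac14y^{\otimes3}-2u^{\otimes3}$.

By scaling, $\langle u,y\rangle$ and $\|y\|$ depend only on $\alpha$. As $\alpha\to0$, the functions $f_a(ht)/(a\alpha)$ and $f_{a'}(ht)/(a\alpha)$ converge in $L_2$ to $(-\ln|t|)_+$ and $(1-\ln|t|)_+$. On the half-line these limits have squared norms $2$ and $2e$, and inner product $3$. Hence $\langle u,y\rangle\to\frac12$ and $\|y\|^2\to e-2$. In particular $z$ stays bounded, so $p\ge1-O(\tau^2)$ and the terms with $k\ge5$ contribute $O(\tau^{10})$. Finally,

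$$\frac{\|T_3\|^2}6=\frac16\Big\{4-\langle u,y\rangle^3+\frac{\|y\|^6}{16}\Big\}\longrightarrow\frac16\Big\{\frac{31}8+\frac{(e-2)^3}{16}\Big\}<0.6497.$$

Since $\tau^2/r\to1$ as $\alpha\to0$, the theorem follows. □

COROLLARY 1. *For every sufficiently small $r>0$ there are two convex symmetric classes whose moduli for $Lf=f(0)$ are regular with exponent $r$ and satisfy $\omega_1(\varepsilon)/\omega_2(\varepsilon)\to1$ as $\varepsilon\to0$, but whose minimax risks satisfy*

$$\limsup_{\sigma\to0}R_{N,1}^\star(\sigma)/R_{N,2}^\star(\sigma)<1.$$

PROOF. Let the second class be $\Lambda(\alpha,1)$ with $2\alpha/(2\alpha+1)=r$. Let the first be the Sobolev ellipsoid of functions $\sum_{j\ge1}\theta_j\sqrt2\cos(2\pi jx)$ with $\sum j^{2b}\theta_j^2\le M^2$, where $1-1/(2b)=r$.

For the ellipsoid, a linear estimator with kernel coefficients $w_j$ has maximum risk

$$\sum_j\{M^2j^{-2b}(w_j-\sqrt2)^2+\sigma^2w_j^2\}.$$

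This is minimized by $w_j=\sqrt2/(1+\sigma^2j^{2b}/M^2)$. Approximating sums by integrals gives $R_A^\star(\sigma)\sim C_bM^{1/b}\sigma^{2r}$ for a constant $C_b>0$, and

$$\rho_\sigma\to\frac{\int_0^\infty(1+x^{2b})^{-2}\,dx}{\int_0^\infty(1+x^{2b})^{-1}\,dx}=r.$$

By Lemma 1(iv) the modulus is regular with exponent $r$.

Choose $M$ so that the two minimax affine risks are asymptotically equal. By (8) the moduli are then asymptotically equal. For small $r$, Theorem 3 gives $\liminf G\ge0.66r^3$ for the first class, and Theorem 4 gives $\limsup G\le0.65r^3$ for the second. □

REMARK 3. For $0<r<1$ the exact minimax constant of an individual class is not obtained here. Corollary 1 shows that, for small $r$, it must involve more of the geometry of $\mathcal F$ than the asymptotic form of the modulus.

## REFERENCES

ARMSTRONG, T. B., KLINE, P. and SUN, L. (2024). Adapting to misspecification. arXiv:2305.14265.

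BICKEL, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

CAI, T. T. and LOW, M. G. (2003). A note on nonparametric estimation of linear functionals. *Ann. Statist.* **31** 1140–1153.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence. III. *Ann. Statist.* **19** 668–701.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

IBRAGIMOV, I. A. and HASMINSKII, R. Z. (1984). Nonparametric estimation of the values of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29** 18–32.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

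SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* (S. S. Gupta and J. O. Berger, eds.) **2** 287–304. Academic Press, New York.

SACKS, J. and YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
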